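# The Preemption Gap of k-Delivery TSP Is at Least 5/3

Claude

*Autonomous unpublished manuscript*

## Abstract

In k-delivery TSP, a vehicle of capacity k moves identical pegs to slots. A preemptive tour may set pegs down and return for them later, while a non-preemptive tour may not. Charikar, Khuller and Raghavachari asked for the worst-case ratio between the two optima and placed it between 5/4 and 4. He and Zhang recently lowered the upper bound to 2.

We raise the lower bound to 5/3. For every ε > 0 and every sufficiently large k, we construct an instance whose ratio exceeds 5/3 − ε. The preemptive tour in this instance keeps only one pile on the ground at a time, of at most k pegs. For tours with this restriction the constant is exact: each can be replaced by a non-preemptive tour at most 5/3 times as long. We also show that for k = 2, with unrestricted drops, the ratio is at most 7/5.

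**Keywords:** Vehicle routing, Pickup and delivery, Preemption, Lower bounds.

## 1. Introduction

The guarantee of a routing algorithm is usually proved by comparing its output with the optimum of a more permissive problem. For pickup and delivery, a common choice is to let the vehicle store cargo along the way. The distance that storage can save then limits every analysis of this kind. We study this limit when all the cargo is of one type.

**k-Delivery Traveling Salesman Problem:** The input consists of n identical pegs and n slots in a metric space. A vehicle holding at most k pegs must bring one peg to each slot along a closed tour, which it starts empty at a point of its choice. The objective is the length of the tour. Several pegs or slots may share a location.

Chalasani, Motwani and Rao [3] gave a 9.5-approximation algorithm. Charikar, Khuller and Raghavachari [4] improved the factor to 5 (slightly more for odd k), and He and Zhang [7] improved it to 3.25.

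**Preemptive Tours:** In a *preemptive* tour the vehicle may drop pegs and reload them later. The *preemption gap* is the supremum, over all instances and capacities, of the non-preemptive optimum divided by the preemptive optimum. The problem of finding it was posed in [4]. That paper shows that drops do not help when k = 1, gives an example with k = 2 and ratio 5/4, and proves an upper bound of 4. He and Zhang [7] reduced the upper bound to 2. We know of no improvement to the example.

We call a preemptive tour a *single-pile tour* if, at every moment, the dropped pegs waiting to be reloaded all lie at one point and number at most k. Once a pile is gone, a new one may be started elsewhere.

**Our Results:**

- The preemption gap is at least 5/3. The ratio is approached, as k grows, by single-pile tours on a ring with cycles attached to it (Theorem 2.1).
- Every single-pile tour, in any metric and for any k, can be replaced by a non-preemptive tour at most 5/3 times as long (Theorem 3.1). The gap for single-pile tours is therefore exactly 5/3.
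- For k = 2 the ratio is at most 7/5 for all preemptive tours (Theorem 4.1). So no example with the capacity used in [4] can approach 5/3.

**Significance of our work:** The guarantees in [4] are proved against the preemptive optimum. Theorem 2.1 shows that no non-preemptive algorithm, whatever its running time, has a guarantee below 5/3 against that optimum for all k. The same holds for every lower bound that is valid for preemptive tours. In particular, the constants 4 of [4] and 2 of [7] cannot be brought below 5/3. Theorem 3.1 shows that a worse example would need several piles at once, or a pile larger than the vehicle's capacity.

**Note:** We do not determine the unrestricted gap, which now lies in [5/3, 2]. The capacity that our construction needs to come within ε of 5/3 is exponential in a polynomial of 1/ε.

**Related Work:** When each object has its own destination, the gap is polynomially large [5], even in the Euclidean plane [6]. For identical objects, Bruck, Cruz, Iori and Subramanian [2] study the effect of forbidding temporary operations in bicycle rebalancing, including its worst case. Their temporary operations also let a station lend bicycles, which a preemptive tour cannot do. Bhattacharya and Hu [1] give a 5/3-approximation algorithm for k-delivery TSP on trees. Our instances depend on having cycles, and we know of no connection between the two constants.

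**Outline of the paper:** Section 2 contains the construction and its analysis. Section 3 proves the matching bound for single-pile tours. Section 4 treats capacity two.

**Notation:** As in [4], C_k and C'_k are the optimal non-preemptive and preemptive lengths. The *load* is the number of pegs on the vehicle. To *reverse* a route is to read it backwards and replace each load ℓ by k − ℓ. Pickups remain pickups and deliveries remain deliveries; this symmetry is also used in [7].

## 2. A lower bound on the preemption gap

This section proves our main theorem.

**Theorem 2.1:** *For every even m ≥ 4 there is a number k₀ = 2^{O(m³ log m)} with the following property. For each k ≥ k₀, some instance of k-delivery TSP has a single-pile tour of length 6m³ + 2m² and satisfies*

$$C_k \ge (m-1)(10m^2-12m).$$

*In particular, C_k > (5/3 − 5/m) C'_k on this instance.*

### 2.1. Overview of the construction

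We attach loops of length 4m to a ring, at intervals of 2m. Each loop can be served in one pass, provided that the vehicle enters it with a particular load. A preemptive vehicle obtains this load by leaving a pile at the entrance, so it pays about 6m per loop. We show that a non-preemptive vehicle pays about 10m.

Suppose first that it travels the ring once, with about the same loads as the preemptive vehicle. It is then nearly full on one side of each loop. Small quantities of pegs or slots, spread along the loop, force it to travel about twice the loop's length. The cost is 8m + 2m.

Changing the loads on the ring, or shuttling between neighboring loops, doubles the average cost of the ring. It does not remove the difficulty in the loops, because their required loads satisfy no linear relation with small coefficients. A dimension count shows that the loops still cost 6m each on average. The cost is now 6m + 4m.

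A change of the ring loads by an intermediate amount escapes both arguments. We therefore repeat the construction at m different scales, so that any one amount is intermediate for at most one scale.

### 2.2. The construction

Distances are shortest-path distances in the following graph.

1. **Numbers.** Let D = (2m)! and Λ = 100m⁴D. Let
$$w_1,\ a_{1,1},\dots,a_{1,m},\ b_1,\ w_2,\ a_{2,1},\dots,a_{2,m},\ b_2,\ \dots,\ b_m$$
be the successive powers Λ, Λ², Λ³, …. Put k₀ = 2Λb_m and fix k ≥ k₀.

2. **The ring.** The ring is a cycle whose edges, called *links*, have length 2m. Its vertices in order are
$$o_1,\ r_{1,1},\dots,r_{1,m},\ o_2,\ r_{2,1},\dots,r_{2,m},\ \dots,\ o_m,\ r_{m,1},\dots,r_{m,m}.$$
The vertex o₁ holds k pegs and k slots. Each r_{g,i}, called a *root*, holds one peg and one slot. (This only ensures that all drops occur at input points.)

3. **The loops.** At each root attach a *loop*, which is a cycle of 4m unit edges. The vertex opposite the root is the *tip*. The two paths from root to tip are the *left* and *right arms*. Each arm has a *midpoint*, and its other 2m − 2 interior vertices are called *minor*.

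4. **Pegs and slots.** Consider the loop at r_{g,i}.
   - If i is odd, the tip holds k slots and each minor vertex holds w_g pegs. The midpoints hold enough pegs to bring the total on the interior of the left arm to a_{g,i}, and on the interior of the right arm to b_g − a_{g,i}. Each midpoint then holds at least w_g pegs.
   - If i is even, use the same rule with pegs and slots interchanged.

*Group g* consists of the m + 1 links between o_g and o_{g+1}, where o_{m+1} = o₁, together with the m loops attached there. Its first and last links are *end links*, and the other m − 1 are *inner links*. When the group is fixed we write w, a_i and b. Odd loops have net supply b − k and even loops have net supply k − b, so the instance is balanced.

**The preemptive tour.** Load k pegs at o₁ and go around the ring. At each root, fill its slot and take its peg. Then serve its loop, left arm first, as follows.

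- At an odd loop the vehicle arrives full and drops a_i pegs. It fills up along the left arm, empties at the tip, and collects b − a_i pegs on the right arm. After reloading the pile it carries b pegs.
- At an even loop it arrives with b pegs and drops b − a_i. It empties along the left arm, fills up at the tip, and delivers b − a_i pegs on the right arm. After reloading the pile it is full.

Finally, fill the slots at o₁. This is a single-pile tour that uses each edge once. Its length is m(4m² + 2m(m+1)) = 6m³ + 2m².

Orient every edge in the direction of this tour. Call a link *full* if the tour carries k pegs on it, and *light* if it carries b.

### 2.3. Analysis

Fix a non-preemptive tour. We regard it as a closed walk in the graph with no distinguished starting point. Let x(e) be the number of times it traverses the edge e.

A traversal of e with load ℓ contributes ℓ − k/2 to the *flow* φ(e) if it follows the orientation of e, and k/2 − ℓ otherwise. This gives the standard capacity bound

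$$|\varphi(e)| \le x(e)\,k/2. \tag{1}$$

Let φ* be the flow of the preemptive tour above.

**Lemma 2.2:** *On the ring, and on each loop, both φ − φ\* and the parity of x are constant. At most one edge of each loop, and at most one link of each group, has x = 0.*

**Proof:** Both tours leave each vertex as often as they enter it, and every dropped peg is reloaded where it was dropped. So for both flows, the net outflow at a vertex is its number of pegs minus its number of slots. Thus φ − φ* is a circulation. Also, x has even sum over the edges at each vertex.

The non-root vertices of a loop have degree two, so both quantities are constant on the loop. The loop's two edges then cancel at its root, and the same argument applies to the ring.

Two unused edges in one loop, or two unused links in one group, would separate some vertex that needs service from the other groups. □

Let δ be the value of φ − φ* on the ring. From now until Section 2.3.4 we fix a group. Let δ_i be the value of φ − φ* on its i-th loop, and let c_i be the distance traveled in that loop.

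#### 2.3.1. Bounding the cost of one loop

An *excursion* is a part of the tour that leaves a root into its loop and ends on the next return to the root. Service at the root is not part of it. An excursion is *long* if it reaches a midpoint, and *short* otherwise. Let N_i ≥ 1 be the number of long excursions in loop i.

Call loop i *shifted* if |δ_i| > mw. Put s_i = 1 if it is shifted, and s_i = 0 if not.

**Lemma 2.3:** *c_i ≥ 2m(N_i + s_i + 1) − 2.*

**Proof:** Each long excursion travels at least 2m on the edges between the root and the midpoints. It remains to find a cost of 2m(s_i + 1) − 2 on the 2m edges between the midpoints and the tip.

If x is even on the loop, these edges cost at least 4m − 2 by Lemma 2.2. If x is odd, they cost at least 2m, which suffices when s_i = 0.

Suppose that x is odd and s_i = 1. Of these 2m edges, the m on one arm have φ* ≥ k/2 − mw, and the m on the other have φ* ≤ −k/2 + mw. Hence m of them have |φ| > k/2. By (1) and parity, each of those is traversed at least three times. The total is at least 4m. □

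**Lemma 2.4:** *If |δ| < w/2 and both links at the root of loop i have x = 1, then c_i ≥ 8m − 2.*

**Proof:** The vehicle arrives by one link, serves the whole loop, and leaves by the other. Reversing the tour preserves x and φ, so we may assume that it follows the orientation of these two links. One of them is full, and the load on it is k + δ > k − w/2.

Let i be odd, so that the vehicle arrives by the full link. Before its first visit to the tip, the only slot it can fill is the one at the root. It therefore collects fewer than w/2 + 1 ≤ w pegs before that visit. Every interior vertex of both arms holds at least w pegs, so each must be visited afterwards.

Reaching the tip costs at least 2m. What follows is a walk from the tip to the root through all vertices of the loop. Such a walk uses each edge of one arm an odd number of times. It uses each edge of the other arm an even number of times, and omits at most one of them. Its length is at least 2m + 2(2m − 1), which gives the bound.

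If i is even, the vehicle leaves by the full link. After its last visit to the tip it can collect only the peg at the root, so it fills fewer than w slots before leaving. Every interior vertex of both arms is therefore visited before the last visit to the tip. The same count applies. □

#### 2.3.2. Bounding the cost of consecutive loops

A *block* consists of r ≥ 1 consecutive loops of the group, their roots, and the r − 1 links between those roots. Two *boundary links* e and e′ join it to the rest of the graph. If the tour enters the block q times, then x(e) + x(e′) = 2q.

**Lemma 2.5:** *The loops of a block satisfy*

$$\sum_i c_i \ge (6m-2)r - 2mq. \tag{2}$$

*If x(e) = x(e′) = 1 and |δ| < w/2, then*

$$\sum_i c_i \ge (6m-2)r. \tag{3}$$

**Proof:** Let N be the number of long excursions in the block, and let u be the number of its loops that are not shifted. By Lemma 2.3,

$$\sum_i c_i \ge 2m(N + 2r - u) - 2r.$$

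It is enough to prove r + u ≤ N + q for (2), and r + u ≤ N for (3). Both are clear if N ≥ 2r, so assume N < 2r ≤ 2m.

*The variables.* Remove the long excursions from the q stays of the vehicle in the block. This leaves N + q time intervals, which we call *gaps*. A gap may have length zero. Only roots and minor vertices are served during a gap, so the load varies within it by at most 4m²w. Let z_j be the load at the start of gap j, minus k/2.

We define several linear forms in N + q variables and estimate their values at z. Here ≈ means equality up to an additive error of 10m³w. For a long excursion X, let X⁻ and X⁺ be the gaps just before and just after it.

*The forms.* For each loop i of the block, let

$$B_i(z) = \sum_X \left(z_{X^+} - z_{X^-}\right),$$

where X ranges over the long excursions of loop i. Short excursions serve at most 4mw pegs or slots of this loop. Each of the fewer than 2m summands is within 4m²w of the change of load during X. Hence

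$$B_i(z) \approx \pm(k-b).$$

For each unshifted loop i, let

$$F_i(z) = \sum_{X \text{ starts on the left arm}} z_{X^-} \;-\; \sum_{X \text{ ends on the left arm}} z_{X^+},$$

again over its long excursions. Compare this with the flow on the first edge of the left arm. A long excursion crosses that edge only as its first or last step. A short excursion in that arm crosses it once each way, and contributes the difference of its two loads. Short excursions thus contribute at most 4mw in absolute value. Since |δ_i| ≤ mw and φ* = ±(k/2 − a_i) on this edge,

$$F_i(z) \approx \pm(k/2-a_i).$$

Under the hypotheses of (3) there is a single stay, and we add one more form: the variable z₁ of its first gap. The vehicle enters by a link that is traversed once, and |δ| < w/2. So z₁ ≈ ±k/2 or z₁ ≈ ±(k/2 − b).

**Claim:** These forms are linearly independent.

**Proof:** There are at most 2m + 1 forms, and their coefficients lie in {0, 1, −1}. If they are dependent, Cramer's rule gives a nontrivial relation with integer coefficients of absolute value at most D = (2m)!.

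Suppose that some F_i occurs in the relation. Evaluating at z gives

$$\Bigl|\sum_i \lambda_i a_i + \mu b + \nu\, k/2\Bigr| \le (2m+1)D\cdot 10m^3w \le \Lambda w/4.$$

Here the coefficients are integers of absolute value at most 4mD. Some λ_i is nonzero, because a_i appears in the estimate of F_i only. Each of a₁, …, a_m, b, k/2 is at least Λ times its predecessor. Let t be the largest of them with a nonzero coefficient. The other terms total at most 4mD · 2t/Λ ≤ t/2 in absolute value. So the left side is at least t/2 ≥ a₁/2 = Λw/2, a contradiction.

The relation is therefore Σ β_i B_i + γz₁ = 0, with γ = 0 if the extra form is absent. Consider a stay that contains a long excursion. The variable of its last gap occurs only in the form B_i of its last long excursion, so that β_i is zero. A gap between long excursions in loops i and i′ gives β_i = β_{i′}. Hence β vanishes on every loop with a long excursion in this stay. Every loop has a long excursion in some stay, so all β_i are zero, and then γ = 0. This proves the claim. □

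There cannot be more independent forms than variables. Thus r + u ≤ N + q in general, and r + u + 1 ≤ N + 1 under the hypotheses of (3). □

#### 2.3.3. Bounding the cost of a group

**Lemma 2.6:** *If |δ| lies outside [w/2, b], the tour travels at least 10m² − 12m in the group.*

**Proof:** *Case 1: x is even on the ring, or |δ| > b.*

We first show that the inner links are traversed at least 2(m − 2) times in total. If x is even, this follows from Lemma 2.2. Suppose that x is odd. If δ > b, every full link has φ > k/2. If δ < −b, every light link has φ < −k/2. Either way, at least m/2 − 1 of the m − 1 inner links have x ≥ 3, which gives the count.

Apply (2) to the block of all m loops. The end links cost 4mq, which covers the term 2mq. The group costs at least

$$(6m-2)m + 4m(m-2) = 10m^2-10m.$$

*Case 2: x is odd on the ring and |δ| < w/2.*

Split the loops into blocks by cutting at every inner link with x = 1. In a block of r loops, the r − 1 links have x ≥ 3 and cost at least 6m(r − 1).

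Consider a block that is neither first nor last. Both of its boundary links have x = 1, and we charge it for the one that precedes it. If r = 1, Lemma 2.4 gives a total of at least 10m − 2. If r ≥ 2, inequality (3) gives at least

$$(6m-2)r + 6m(r-1) + 2m \;\ge\; (10m-2)r.$$

For a block that is first or last, use (2) and charge the block for any end link on its boundary. In the loss 2mq = m·x(e) + m·x(e′), an end link pays for its own term. At most one boundary link is inner, and its term is m. The total is at least

$$(6m-2)r - m + 6m(r-1) \;\ge\; (10m-2)r - 5m.$$

No edge has been charged twice. Summing over the blocks gives at least (10m − 2)m − 10m. □

#### 2.3.4. Proof of Theorem 2.1

The number δ is common to all groups, and the intervals [w_g/2, b_g] are disjoint. So Lemma 2.6 applies to at least m − 1 groups. The groups share no edges, and hence C_k ≥ (m − 1)(10m² − 12m). Therefore

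$$\frac{C_k}{C'_k} \ge \frac{(m-1)(10m^2-12m)}{6m^3+2m^2} = \frac53 - \frac{38m-18}{9m^2+3m} > \frac53-\frac5m .$$

Finally, k₀ = 2Λ^{m(m+2)+1} = 2^{O(m³ log m)}. □

## 3. A matching bound for single-pile tours

**Theorem 3.1:** *If an instance of k-delivery TSP has a single-pile tour of length L, then C_k ≤ 5L/3.*

We construct three non-preemptive tours of total length at most 5L.

Let E(t) be the number of pegs that the given tour has taken from their original positions, but not yet delivered, at time t. These pegs are on the vehicle or in the pile, so 0 ≤ E ≤ 2k.

An *epoch* is a maximal part of the tour during which the pile is nonempty. It is a closed walk from the location of the pile. Drops and reloads cut an epoch into closed walks, called *rounds*, during each of which the pile has constant size. Let P be the total length of the epochs, and let Q = L − P.

### 3.1. Two vehicles traveling together

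Imagine two vehicles of capacity k that follow a part of the tour together and never drop a peg. Each original pickup and each final delivery is assigned to one of them. Their *state* is their pair of loads (y, z) ∈ {0, …, k}². One state *dominates* another if it is at least as large in both coordinates. Two states are *comparable* if one dominates the other.

**Lemma 3.2:** *Suppose that the combined load stays in [0, 2k] on a part of the tour. Take any initial and final states with the required sums. If they are comparable, the services can be assigned so as to lead from the first to the second.*

**Proof:** Some monotone lattice path from (0, 0) to (k, k) contains both states. At each time, use the point of this path whose coordinate sum is the combined load. A pickup then increases one coordinate by one, and a delivery decreases one coordinate by one. □

### 3.2. Doubling the epochs

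**Lemma 3.3:** *C_k ≤ Q + 2P.*

**Proof:** Follow the given tour outside the epochs. Consider an epoch that begins with E = E₀ and ends with E = E₁. Both values are at most k. Let M be the maximum of E in the epoch. If M ≤ k, traverse the epoch once without drops.

Otherwise put h = 2k − M, so that 0 ≤ h < k. Send two vehicles through the epoch with combined load E + h. By Lemma 3.2 they can go from (E₀, h) to (k, k) at a time when E = M, and from there to (h, E₁).

The epoch is a closed walk, so one vehicle can play the two roles in turn. Its load goes from E₀ to h on the first pass, and from h to E₁ on the second. □

### 3.3. Sharing the rounds between two tours

**Lemma 3.4:** *2C_k ≤ 4Q + 3P.*

**Proof:** Send two vehicles along the whole tour, with combined load E. A *plan* declares some rounds to be *solo*. In a solo round one vehicle, either of the two, waits at the location of the pile while the other serves the round. Everywhere else they travel together.

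Both vehicles start and finish empty at the same point. So if a plan can be carried out, one vehicle can run the two routes in turn. It suffices to find two feasible plans such that each round is solo in exactly one of them, since their lengths then sum to 4Q + 3P.

We build the plans in time order. Let Y₁ and Y₂ be the sets of states that they can reach at the current time. Each set is closed under exchanging the two coordinates. At the start and end of every round we maintain the following invariant:

> Y₁ and Y₂ are nonempty, and together they contain every state with sum E.

It holds at the start of the tour. Every state is comparable with some state of any given sum in [0, 2k]. So Lemma 3.2 preserves the invariant outside the epochs. It also shows that the set of a plan stays nonempty whenever its two vehicles travel together.

Consider a round in which E has minimum μ and maximum M. Call a state (y, z) *low* if z < M − k, *high* if z > μ, and *idle* otherwise. From an idle state the first vehicle can serve the round alone. Each idle final state is reached in this way from the idle initial state with the same z. Idle states exist, since we may take z to be the size of the pile.

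When the vehicles travel together, Lemma 3.2 gives two further ways to cross the round.

- (a) Any low final state can be reached from any initial state with z ≤ M − k. Pass through (k, M − k), which dominates both.
- (b) Any high final state can be reached from any initial state with z ≥ μ. Pass through (0, μ), which both dominate.

The initial states with the smallest and the largest z are exchanges of each other. Hence one set, say Y₁, contains both. If low final states exist, then M > k and the smallest z is at most M − k. If high final states exist, then μ < k and the largest z is at least μ.

*Case 1: Y₂ contains an idle state.* Make the round solo in plan 2. Plan 1 reaches all low and high final states by (a) and (b). Each idle final state is reached by a plan that contains the corresponding initial state.

*Case 2: Y₂ contains no idle state.* Make the round solo in plan 1. All idle initial states lie in Y₁, so this plan reaches all idle final states. Take (y, z) ∈ Y₂. Then (y, z) and (y, z)'s exchange (z, y) both lie in Y₂, and neither is idle.

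- If one is low and the other high, plan 2 reaches all remaining final states by (a) and (b).
- Suppose both are low. Any final state is dominated by a state with sum M. That state has both coordinates at least M − k, so it also dominates (y, z). Plan 2 therefore reaches every final state.
- Suppose both are high. Any final state dominates a state with sum μ. That state has both coordinates at most μ, so (y, z) also dominates it. Again plan 2 reaches every final state.

The invariant holds after the round in both cases. At the end of the tour, both plans are therefore feasible. □

Adding Lemmas 3.3 and 3.4 gives 3C_k ≤ 5(P + Q), which proves Theorem 3.1. By Theorem 2.1, no smaller constant is valid for all k.

## 4. Vehicles of capacity two

**Theorem 4.1:** *Every instance satisfies C₂ ≤ (7/5) C'₂.*

The proof reconnects the tour at its drop points, as [4, Lemma 2.7] does in simulating a preemptive tour with a vehicle of capacity one. It then joins the pieces by reversal, as in [7].

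**Proof:** A *circuit* is a closed walk with loads in {0, 1, 2} that change only when a peg is collected from its original position or a slot is filled. Reversal exchanges the loads 0 and 2. So two circuits that pass through a common point with loads of equal parity can be spliced at no cost, and all parities are preserved. A circuit that serves every peg and slot gives a non-preemptive tour: start where its load is least, and subtract that load throughout [4, Lemma 2.3].

Take an optimal preemptive tour that handles one peg at a time. Cut it into *legs* at every loading and unloading. The legs are alternately *odd* (load 1) and *even* (load 0 or 2). Let Z and S be the total lengths of the odd and the even legs. Direct legs of load 2 along the tour, and legs of load 0 against it. An even leg then points away from a loading and towards an unloading.

For each drop and the next reloading of that peg, join their two odd legs to each other, and their two even legs to each other. This produces a collection of closed curves. On a curve that serves some peg or slot, odd and even stretches alternate, and each even stretch is directed from a peg to a slot. Traverse the curve with load 1 on odd stretches, load 2 on forward even stretches, and load 0 on backward ones. This makes it a circuit. A curve that serves nothing is given a constant load of its own parity.

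Each drop gives a *contact* between an odd passage and an even passage at the same point. The contacts connect all the circuits, because the original tour is connected. We make the parities agree in two ways.

1. Just before the service that begins an odd stretch, go to the end of that stretch and back with the current even load. Give load 0 to circuits that serve nothing. Every contact is now passed with even load on both sides, so all circuits can be spliced. The extra length is at most 2Z.

2. Take a spanning tree of contacts and color the circuits properly with two colors. In one color class the even legs have total length at most S/2. We change the parities of each circuit in this class.

   If the circuit serves nothing, change its constant load. Otherwise, reverse it if necessary so that its stretches of load 2 are in total no longer than those of load 0, and add one to every load. A former stretch of load 2, from a peg p to a slot s, must now be served differently. Go from p to s with load 2 and deliver, return with load 1 and collect p, then go to s again.

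   Each old passage now has a counterpart of the opposite parity, so the circuits can be spliced along the tree. The extra length is at most S/2.

Since min(2Z, S/2) ≤ (1/5)(2Z) + (4/5)(S/2) = (2/5)(Z + S), the theorem follows. □
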